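\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\hH}{\widehat{H}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hm}{\widehat{m}}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Pf}{Pf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Nondegeneracy at zero residual and sharp eigenvalue bounds for the generalized Hessians of linearly constrained sparse group square-root Lasso problems}
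\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the linearly constrained sparse group square-root Lasso, Wang and Tang proved that the generalized Hessians of the dual augmented Lagrangian are positive definite if and only if the constraints are nondegenerate, provided that the optimal residual is nonzero. We remove the residual assumption and determine the size of the eigenvalues. The equivalence holds unchanged for all responses outside finitely many hyperplanes. If the design is an arbitrary matrix plus Gaussian noise, every eigenvalue of the least generalized Hessian concentrates around its mean in a model where the active set does not depend on the noise. In particular, all eigenvalues but one of the design part satisfy the sharp lower bound known for a fixed Gaussian submatrix, with a Gaussian tail and no loss in the number of features. The remaining one is controlled by a single Rayleigh quotient. The proof rests on a decoupling theorem for arbitrary convex losses and regularizers: given the solution, the law of the data is within polynomial $\chi^2$-divergence of a Gaussian law.
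\end{abstract}

\section{Introduction}

This paper concerns the linearly constrained sparse group square-root Lasso (cssLasso) problem
\begin{equation}\label{eq:P}
\min_{x\in\R^n}\Big\{\norm{Ax-b}+p(x)\ \Big|\ B_Ex=c_E,\ B_Ix\ge c_I\Big\},\qquad
p(x):=\lambda_1\sum_{j=1}^J\omega_j\norm{x_{G_j}}+\lambda_2\norm{x}_1 .
\end{equation}
Here $A$, $B_E$ and $B_I$ have $m$, $m_E$ and $m_I$ rows, the groups $G_j$ partition $\{1,\dots,n\}$, the weights $\omega_j$ are positive, and $\lambda_1,\lambda_2\ge0$ are not both zero.

The square-root Lasso is due to Belloni, Chernozhukov and Wang \cite{BCW}, and its group version to Bunea, Lederer and She \cite{BLS}. Large problems of this type are solved by applying the augmented Lagrangian method (ALM) to the dual and a semismooth Newton (SSN) method to the subproblems, as Li, Sun and Toh \cite{LST} did for the Lasso and Zhang et al.\ \cite{ZZST} for the sparse group Lasso. With constraints, the Newton matrices can be singular. Zhao, Sun and Toh \cite{ZST} related their definiteness to constraint nondegeneracy in semidefinite programming, and Deng and So \cite{DS} treated the constrained Lasso. For \eqref{eq:P}, Wang and Tang \cite[Theorem 5.1]{WT} proved that three properties of a solution $\bar x$ are equivalent: constraint nondegeneracy, positive definiteness of all generalized Hessians, and positive definiteness of one particular generalized Hessian $\hH$.

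That theorem has two limitations. First, it assumes $A\bar x\ne b$. If some feasible point satisfies $Ax=b$, the loss is an exact penalty, and the assumption fails for all small $\lambda_1,\lambda_2$. The recent nonsingularity theorem of Kim et al.\ \cite[Theorem 3.1]{KLKW} for the multitask square-root Lasso makes the same assumption. Second, the theorem does not say how large the eigenvalues are, although this determines the cost of solving the Newton systems iteratively. Later work has placed such equivalences in much more general settings; see Tang and Wang \cite{TW}, Cui et al.\ \cite{CHNS}, and Gfrerer and Outrata \cite{GO}. These characterizations are also qualitative.

The difficulty in estimating the eigenvalues is that $\hH$ is built from columns which the optimizer has selected after seeing $A$. For Gaussian designs, a standard remedy is a union bound over supports, as in Celentano, Montanari and Wei \cite{CMW}. It deteriorates as $n$ grows. For Gaussian perturbations of linear programs and matrix games, Spielman and Teng \cite{ST} and Anagnostides and Sandholm \cite{AS} analyzed the optimal basis directly and obtained inverse polynomial bounds. We show that, apart from one direction, the selection costs almost nothing. Our results are the following.

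\begin{itemize}
\item For arbitrary data we compute the nullity of $\hH$. It follows that the theorem of Wang and Tang holds without the residual assumption for all $b$ outside finitely many hyperplanes. The smallest eigenvalue of $\hH$ is bounded on both sides through a constraint block and its Schur complement $S$, which carries the design (Theorem \ref{th:det}). This step is elementary.

\item The main result, Theorem \ref{th:main}, treats $A=A_0+\rho Z$ with $Z$ standard Gaussian and a noisy response. The matrix $A_0$ is arbitrary, and the constraints are deterministic and may be degenerate. We locate the square root of every eigenvalue of $\hH$ up to an error $O(\rho\sqrt{\sigma\log \hm})$, where $\sigma$ is the penalty parameter and $\hm=m+m_E+m_I$. With probability at least $1-(m+1)^{5/2}e^{-t^2/4}$, all eigenvalues of $S$ but one are at least
\[
\frac{\sigma\norm{A\bar x-b}}{\sigma+\norm{A\bar x-b}}+\rho^2\max_j\gamma_j\big(\sqrt{j-2}-\sqrt{m-1}-t\big)_+^2 ,
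\]
where the $\gamma_j$ are explicit in terms of $\bar x$. The constant in the second term is optimal. A second bound covers zero residual with a square or nearly square active matrix.

\item The tool is Theorem \ref{th:dec}, which holds for all closed proper convex losses and regularizers. Given the solution, the data have a density of $L^2$ norm at most $(m+1)^{5/2}$ with respect to the Gaussian law conditioned on the linear optimality equations.
\end{itemize}

The last result starts from the Kac--Rice formula \cite{AW}, which Asgari, Montanari and Saeed \cite{AMS} applied to smooth empirical risks on the exponential scale. Removing the determinant in that formula by a moment estimate is familiar from spin glass theory; see Subag \cite{Subag}. The conclusion resembles the conditioning technique of Bolthausen \cite{Bolt} and Bayati and Montanari \cite{BM}, which concerns finitely many steps of an iteration. To our knowledge, a polynomial bound at the exact solution of a nonsmooth problem, uniform in $n$ and $A_0$, is new.

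Section \ref{sec:pre} collects the optimality conditions and three lemmas on matrices. Section \ref{sec:jac} identifies the least generalized Hessian. Section \ref{sec:th} states and proves the theorems, and Section \ref{sec:con} concludes.

\subsection{Additional notations}

We put $B=(B_E;B_I)$, $c=(c_E;c_I)$ and $N=(A;B)$. The eigenvalues of a symmetric matrix $M$ are $\mu_1(M)\le\mu_2(M)\le\cdots$. For a matrix $Y$, $\norm{Y}$ is the spectral norm and $\varsigma(Y):=\mu_1(YY^T)^{1/2}$. The symbol $Z_{r,l}$ denotes an $r\times l$ matrix of independent $N(0,1)$ entries. We write $\Pi_E$ for the projection onto a closed convex set $E$, $\delta_E$ for its indicator function, and $\Prox_f$ for the proximal mapping of $f$.

\section{Preliminaries}\label{sec:pre}

Let $h(y)=\norm{y}$ and let $\mathcal C$ be the feasible set of \eqref{eq:P}, assumed nonempty. We may suppose $\lambda_1>0$, since a pure $l_1$ penalty is a group penalty with singleton groups. The objective is finite and coercive and $\mathcal C$ is polyhedral. Hence there is a solution of the KKT system
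\begin{equation}\label{eq:KKT}
\begin{gathered}
A\bar x-\bar y=b,\qquad B_E\bar x=c_E,\qquad B_I\bar x+\bar z=c_I,\qquad \bar u\in\partial h(\bar y),\\
-A^T\bar u-B^T\bar v\in\partial p(\bar x),\qquad \bar z\le0,\qquad \bar v_I\le0,\qquad \ip{\bar z}{\bar v_I}=0,
\end{gathered}
\end{equation}
where $\bar v=(\bar v_E;\bar v_I)$.

If $\lambda_2>0$, let $L(x)$ be the coordinate subspace indexed by $\supp(x)$. If $\lambda_2=0$, let it be indexed by the union of the groups on which $x$ is nonzero. Let $B_0$ consist of the rows of $B_E$ and the rows of $B_I$ with $\bar z_i=0$. Let $m_0$ be their number, and put
\[
L:=L(\bar x),\qquad T:=L\cap\ker B_0,\qquad k:=\dim T .
\]
The constraint nondegeneracy condition is
\begin{equation}\label{eq:ND}
B_0L=\R^{m_0}.
\end{equation}
In \cite{WT} it is displayed as one equation for $B_E$ and one for $B_I$. The proof there uses them jointly, which is \eqref{eq:ND}.

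The first lemma is a standard estimate for Schur complements.

\begin{lemma}\label{le:schur}
Let $H\succeq0$ act on an orthogonal sum $E_1\oplus E_2$ of nonzero spaces. Let $C$ be its compression to $E_2$, and define $S$ on $E_1$ by $\ip{d}{Sd}=\min_{v\in E_2}\ip{d+v}{H(d+v)}$. Then $\dim\ker H=\dim\ker C+\dim\ker S$, and
\[
\mu_1(C)\mu_1(S)\le\norm{H}\,\mu_1(H),\qquad \mu_1(H)\le\min\{\mu_1(C),\mu_1(S)\}.
\]
\end{lemma}
\begin{proof}
The projection onto $E_1$ maps $\ker H$ onto $\ker S$ with kernel $\ker C$. The second inequality is immediate. For the first, choose unit vectors $d\in E_1$ and $v\in E_2$ whose span contains an eigenvector for $\mu_1(H)$. The compression of $H$ to this plane has determinant at most $\norm H\mu_1(H)$. The same determinant equals $\ip{v}{Hv}\min_\alpha\ip{d+\alpha v}{H(d+\alpha v)}$, which is at least $\mu_1(C)\mu_1(S)$.
\end{proof}

We use two classical facts; see \cite{DSz}. A $1$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. For $r\le l$,
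\begin{equation}\label{eq:DS}
\P\big(\varsigma(Z_{r,l})\le\sqrt l-\sqrt r-t\big)\le e^{-t^2/2}.
\end{equation}
The next lemma adapts the correlation argument of Perlman and Olkin \cite{PO} to a weighted density.

\begin{lemma}\label{le:fkg}
Let $r\le l$ and $\kappa\in\{0,2\}$. Let $W\ge0$ be a nonzero polynomial on $\R^{r\times l}$ with $W(KY)=(\det K)^\kappa W(Y)$ for all invertible $K$. If $Y$ has density proportional to $W(Y)\exp(-\frac12\norm{Y-M}_F^2)$, then
\[
\P(\varsigma(Y)\le t)\le\P(\varsigma(Z_{r,l+\kappa})\le t)\qquad\text{for all }t,
\]
with equality if $M=0$.
\end{lemma}
\begin{proof}
Write $Y=O_1\Diag(s)O_2^T$ with $s_1>\dots>s_r>0$. Lebesgue measure becomes a multiple of $\prod_is_i^{l-r}\prod_{i<j}(s_i^2-s_j^2)\,ds\,dO_1\,dO_2$, with invariant measures on the frames $O_1$ and $O_2$. Also $W(Y)=W(O_2^T)\prod_is_i^\kappa$. So the density of $s$ is proportional to $\psi_0\psi_1$, where
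\[
\psi_0(s)=\prod_is_i^{l+\kappa-r}e^{-s_i^2/2}\prod_{i<j}(s_i^2-s_j^2)_+,\qquad
\psi_1(s)=\iint W(O_2^T)e^{\ip{M}{O_1\Diag(s)O_2^T}}dO_1\,dO_2 .
\]
Up to a constant, $\psi_0$ is the density of the singular values of $Z_{r,l+\kappa}$. It is log-supermodular, because its support is a sublattice and the mixed derivative of $\log(s_i^2-s_j^2)$ is positive. The function $\psi_1$ is convex. It is even in each $s_i$, as one sees by changing the sign of a column of $O_1$. It is therefore nondecreasing in each $s_i>0$, and it is constant if $M=0$.

By the FKG inequality \cite{KR}, nondecreasing functions are nonnegatively correlated under a log-supermodular density. Apply this to $\psi_1$ and the indicator of $\{s_r>t\}$.
\end{proof}

For a general polynomial of degree $r$ in Gaussian variables, the fourth moment can exceed the squared second moment by a factor exponential in $r$. For determinants the factor is polynomial, whatever the mean. Identity \eqref{eq:dual} below is a duality formula of a kind known for real Ginibre matrices, see e.g.\ \cite{NK}, and we include its derivation.

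\begin{lemma}\label{le:det}
Let $X=M+K_1ZK_2$ be an $r\times r$ matrix, where $Z$ is standard Gaussian and $M,K_1,K_2$ are deterministic matrices of compatible sizes. Then
\[
\E(\det X)^4\le(r+1)^5\big(\E(\det X)^2\big)^2 .
\]
\end{lemma}
\begin{proof}
The law of $X$ depends on $K_1,K_2$ only through $K_1K_1^T$ and $K_2^TK_2$, so we may take them square. By continuity we may take them invertible. After factoring them out and using orthogonal invariance, we are left with $X=\Diag(a)+Z_{r,r}$.

Let $l\in\{2,4\}$. Consider the complex exterior algebra with generators $\xi_{\alpha i},\eta_{\alpha i}$, where $\alpha\le l$ and $i\le r$. Its even elements commute. The number $(\det X)^l$ is the coefficient of $\prod_{\alpha,i}\xi_{\alpha i}\eta_{\alpha i}$ in $\exp\sum_{\alpha,i,j}X_{ij}\xi_{\alpha i}\eta_{\alpha j}$. Let $g$ be an antisymmetric $l\times l$ matrix whose entries above the diagonal are independent standard complex Gaussians, with $\E|g_{\alpha\beta}|^2=1$. Then
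\begin{align*}
\E\exp\sum_{\alpha,i,j}Z_{ij}\xi_{\alpha i}\eta_{\alpha j}
&=\exp\sum_{\alpha<\beta}\Big(\sum_i\xi_{\alpha i}\xi_{\beta i}\Big)\Big(\sum_j\eta_{\beta j}\eta_{\alpha j}\Big)\\
&=\E\exp\sum_i\sum_{\alpha<\beta}\big(g_{\alpha\beta}\,\xi_{\alpha i}\xi_{\beta i}+\overline{g_{\alpha\beta}}\,\eta_{\beta i}\eta_{\alpha i}\big).
\end{align*}
The last exponential factors over $i$, and so does the contribution of $\Diag(a)$. For fixed $i$ we have $\exp\sum_{\alpha<\beta}g_{\alpha\beta}\xi_\alpha\xi_\beta=\sum_{|I|\text{ even}}\Pf(g_{II})\xi_I$, where $\xi_I$ is the product in increasing order. The same holds for $\eta$, with conjugate Pfaffians and decreasing order. The two products belonging to the same $I$ multiply to $\prod_{\alpha\in I}\xi_\alpha\eta_\alpha$. Hence
\begin{equation}\label{eq:dual}
\E(\det X)^l=\E\prod_{i=1}^r\ \sum_{I\subset\{1,\dots,l\},\ |I|\text{ even}}a_i^{\,l-|I|}\,|\Pf(g_{II})|^2 .
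\end{equation}

Put $P(t)=\prod_i(a_i^2+t)=\sum_jP_jt^j$, so that $P_j\ge0$. For $l=2$, \eqref{eq:dual} gives $\E(\det X)^2=\sum_jP_j\,j!$. For $l=4$, let $\vartheta=\frac12\sum_{\alpha<\beta}|g_{\alpha\beta}|^2$. Since
\[
|\Pf(g)|=|g_{12}g_{34}-g_{13}g_{24}+g_{14}g_{23}|\le\vartheta,
\]
the $i$th factor in \eqref{eq:dual} is at most $(a_i^2+\vartheta)^2$. Thus $\E(\det X)^4\le\E P(\vartheta)^2$. The variable $2\vartheta$ has the Gamma law of shape $6$, so for $j\ge1$
\[
\frac{\E\vartheta^{2j}}{(j!)^2}=4^{-j}\binom{2j}{j}\prod_{i=1}^5\Big(1+\frac{2j}{i}\Big)\le\frac12(1+2j)(1+j)^4\le(1+j)^5 .
\]
Minkowski's inequality now gives $(\E P(\vartheta)^2)^{1/2}\le(r+1)^{5/2}\sum_jP_j\,j!$.
\end{proof}

\section{The generalized Jacobians and their least element}\label{sec:jac}

Fix $\sigma>0$ and multipliers $(x,y,z)$. The ALM subproblem of \cite{WT} minimizes a convex function $\varphi(u,v)$ with gradient
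\[
\nabla\varphi(u,v)=\big(y^+-Ax^++b;\ c_E-B_Ex^+;\ c_I-B_Ix^+-z^+\big),
\]
where
\[
y^+=\Prox_{\sigma h}(y+\sigma u),\quad x^+=\Prox_{\sigma p}\big(x-\sigma(A^Tu+B^Tv)\big),\quad z^+=-\Pi_{\R_+^{m_I}}(\sigma v_I-z).
\]
The set $\hat\partial^2\varphi(u,v)$ of generalized Hessians consists of the matrices
\begin{equation}\label{eq:H}
H=\sigma\Diag(V_1,0,V_3)+\sigma NV_2N^T .
\end{equation}
Here $V_1$ and $V_3$ are Clarke Jacobians of $\Prox_{\sigma h}$ and $\Pi_{\R_+^{m_I}}$ at the above arguments, and $V_2$ is the surrogate Jacobian of $\Prox_{\sigma p}$ from \cite{ZZST}. The latter is block diagonal. On a group with weight $a=\lambda_1\omega_j$ and argument $w$, its block is $U\Theta$, where
\[
\Theta\in\partial\Prox_{\sigma\lambda_2\norm{\cdot}_1}(w),\qquad U\in\partial\Prox_{\sigma a\norm{\cdot}}(w'),\qquad w'=\Prox_{\sigma\lambda_2\norm{\cdot}_1}(w).
\]
In particular $\Theta=I$ if $\lambda_2=0$. We regard the residual as one more block, with $a=1$ and $\Theta=I$.

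For a block $\xi$ of $x^+$, or for $\xi=y^+$, put $\hV(\xi)=0$ if $\xi=0$, and otherwise
\begin{equation}\label{eq:Vhat}
\hV(\xi)=\theta\Pi+(1-\theta)ee^T,\qquad \theta=\frac{\norm\xi}{\norm\xi+\sigma a},\qquad e=\frac{\xi}{\norm\xi}.
\end{equation}
Here $\Pi$ is the corresponding block of $\Pi_{L(x^+)}$, and $\Pi=I$ for the residual. These blocks form matrices $\hV_1$ and $\hV_2$. Let $\hV_3$ be the coordinate projection onto $\supp(z^+)$. Inserting the three matrices in \eqref{eq:H} defines $\hH(x^+,y^+,z^+)$.

We abbreviate $\hH:=\hH(\bar x,\bar y,\bar z)$. For $\bar y\neq0$ and $\lambda_2>0$ this is the test matrix of \cite{WT}. As there, $\hat\partial^2\varphi(\bar u,\bar v)$ refers to the multipliers $(\bar x,\bar y,\bar z)$, for which $(x^+,y^+,z^+)=(\bar x,\bar y,\bar z)$ by \eqref{eq:KKT}. The following result shows that $\hH$ also controls the matrices which the SSN method forms near the solution.

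\begin{proposition}\label{pr:least}
{\rm(a)} The matrix $\hH(x^+,y^+,z^+)$ is the least element of $\hat\partial^2\varphi(u,v)$ in the semidefinite order.

{\rm(b)} Suppose that $L\subset L(x^+)$ and $\supp(\bar z)\subset\supp(z^+)$. Suppose also that $\norm{\xi^+-\bar\xi}\le\frac14\bar\theta^{1/2}\norm{\bar\xi}$ for every nonzero block $\bar\xi$ of $(\bar x,\bar y)$, with $\bar\theta$ as in \eqref{eq:Vhat}. Then $H\succeq\frac25\hH$ for all $H\in\hat\partial^2\varphi(u,v)$.
\end{proposition}
\begin{proof}
(a) The claim for $V_3$ is clear. In every block we have $\Theta w'=w'$. If $\xi=0$, then $U$ is a nonnegative multiple of $w'w'^T$, and $U=0$ is allowed. So $U\Theta=U\succeq0$. If $\xi\ne0$, then $w'=(\norm\xi+\sigma a)e$ and $U=\theta I+(1-\theta)ee^T$. So $U\Theta=\theta\Theta+(1-\theta)ee^T$, and the least admissible $\Theta$ is $\Pi$.

(b) In a nonzero block, $\theta^+\ge\frac34\bar\theta$, $1-\theta^+\ge\frac45(1-\bar\theta)$ and $\norm{e^+-\bar e}\le\frac12\bar\theta^{1/2}$. Since $e^+-\bar e\in\rge\Pi^+$, we get $\bar e\bar e^T\preceq2e^+e^{+T}+\frac12\bar\theta\Pi^+$. Therefore
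\[
\hV(\bar\xi)\preceq\tfrac32\bar\theta\,\Pi^++2(1-\bar\theta)e^+e^{+T}\preceq\tfrac52\hV(\xi^+).
\]
The comparison is trivial for zero blocks and for $\hV_3$, and (a) completes the proof.
\end{proof}

\section{Theoretical results}\label{sec:th}

Subsection \ref{ss:det} separates the contributions of the constraints and of the design to $\hH$. Subsection \ref{ss:dec} describes the law of a random design given the solution. Subsection \ref{ss:eig} combines the two.

\subsection{Constraint nondegeneracy without the residual assumption}\label{ss:det}

From now on $\hV_1,\hV_2,\hV_3$ are evaluated at $(\bar x,\bar y,\bar z)$. Let $Q$ be the Hessian at $\bar x$ of the restriction of $p$ to $L$. Its block on a nonzero group is $\lambda_1\omega_j\norm{\bar x_{G_j}}^{-1}(\Pi-ee^T)$. Define $\Gamma\succeq0$ by
\begin{equation}\label{eq:Gamma}
\ip{w}{\Gamma w}=\max_{d\in T}\Big\{2\ip{w}{d}-\sigma^{-1}\big(\norm d^2+\norm{B_Id}^2\big)-\ip{d}{Qd}\Big\}.
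\end{equation}
Its range is $T$, and it depends on $A$ and $b$ only through $\bar x$. Denote its positive eigenvalues by $\gamma_1\ge\dots\ge\gamma_k$. For a pure $l_1$ penalty with equality constraints, $\Gamma=\sigma\Pi_T$. Put
\[
C:=\sigma\Diag(0,\hV_3)+\sigma B\hV_2B^T,\qquad S:=\sigma\hV_1+A\Gamma A^T .
\]
If there are no constraints, then $\hH=S$, and the statements below that involve $C$ are to be omitted.

\begin{theorem}\label{th:det}
At every solution of \eqref{eq:KKT} and for every $\sigma>0$,
\begin{equation}\label{eq:null}
\dim\ker\hH=\codim(B_0L)+\begin{cases}0,&\bar y\ne0,\\ \codim(AT),&\bar y=0,\end{cases}
\end{equation}
and
\begin{equation}\label{eq:two}
\mu_1(C)\mu_1(S)\le\norm{\hH}\,\mu_1(\hH),\qquad\mu_1(\hH)\le\min\{\mu_1(C),\mu_1(S)\}.
\end{equation}
The following conditions are equivalent:

\noindent{\rm(i)} Condition \eqref{eq:ND} holds, and $\bar y\ne0$ or $AT=\R^m$.

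\noindent{\rm(ii)} Every element of $\hat\partial^2\varphi(\bar u,\bar v)$ is positive definite.

\noindent{\rm(iii)} $\hH\succ0$.

\noindent Moreover, there are finitely many hyperplanes in $\R^m$, depending only on $A$, $B$ and $c$, such that for every $b$ outside them {\rm(i)} is equivalent to \eqref{eq:ND} alone.
\end{theorem}
\begin{proof}
By \eqref{eq:Vhat}, $\hV_2$ equals $(I+\sigma Q)^{-1}$ on $L$ and vanishes on $L^\perp$. Lagrange duality for the strictly concave quadratic program \eqref{eq:Gamma} therefore gives
\[
\ip{w}{\Gamma w}=\sigma\min_v\Big\{\ip{w+B^Tv}{\hV_2(w+B^Tv)}+\ip{v_I}{\hV_3v_I}\Big\}.
\]
Taking $w=A^Td$ shows that $C$ and $S$ are the matrices of Lemma \ref{le:schur} for $\hH$, with $E_1=\R^m$. This proves \eqref{eq:two}.

A vector $v$ lies in $\ker C$ exactly when it is supported on the rows of $B_0$ and $B^Tv\perp L$. So $\dim\ker C=\codim(B_0L)$. If $\bar y\ne0$, then $S\succeq\sigma\hV_1\succ0$. If $\bar y=0$, then $\ker S=(AT)^\perp$. This proves \eqref{eq:null}, and hence the equivalence of (i) and (iii). That of (ii) and (iii) follows from Proposition \ref{pr:least}(a).

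Finally, $\bar x$ belongs to the affine set $\{x\in L\mid B_0x=c_0\}$, where $c_0$ is the corresponding part of $c$. This set has direction $T$. There are only finitely many such sets, as $L$ runs over the coordinate subspaces and $B_0$ over the sets of rows. If $AT\ne\R^m$, the image of the set under $A$ lies in a hyperplane. If also $\bar y=0$, that hyperplane contains $b$.
\end{proof}

Some exceptional responses must be excluded. For $b=0$ and no constraints, \eqref{eq:ND} is vacuous but $\hH=0$.

The block $C$ involves only $\bar x$ and the constraints. For $S$, the residual assumption supplies the bound $S\succeq\sigma\hV_1$, which degenerates as $\bar y\to0$. To do better, we must understand the action of $A$ on the subspace $T$, which itself depends on $A$.

\subsection{The law of the data given the solution}\label{ss:dec}

\begin{assumption}\label{as:model}
The data are $A=A_0+\rho Z$ and $b=b_0+Ax^\circ+\tau\varepsilon$, where $\rho,\tau>0$, the quantities $A_0,b_0,x^\circ$ are deterministic, and $D=(Z,\varepsilon)\in\R^{m\times(n+1)}$ is standard Gaussian.
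\end{assumption}

The case $x^\circ=0$ is a perturbation of arbitrary data. The case $A_0=0$, $b_0=0$ is the Gaussian linear model with signal $x^\circ$.

In this subsection $f$ and $\ell$ are arbitrary closed proper convex functions on $\R^n$ and $\R^m$. We call $(x,u)$ a \emph{KKT pair} of the problem $\min_x\{f(x)+\ell(Ax-b)\}$ if
\[
-A^Tu\in\partial f(x),\qquad u\in\partial\ell(Ax-b).
\]
For $\zeta=(\zeta_1,\zeta_2)\in\R^n\times\R^m$, put
\[
x=\Prox_f(\zeta_1),\quad s=\zeta_1-x,\quad y=\Prox_\ell(\zeta_2),\quad u=\zeta_2-y,\quad q=\big(\rho(x-x^\circ);-\tau\big),
\]
and
\[
F(\zeta,D)=(s+A^Tu;\ y-Ax+b).
\]
The affine map $(x,u)\mapsto(x-A^Tu,\,Ax-b+u)$ is a bijection from the KKT pairs onto the zeros of $F(\cdot,D)$. The KKT pairs are the saddle points of a convex-concave function, so these zeros form a convex set.

The map $F(\zeta,\cdot)$ is affine, with linear part $\Lambda_\zeta D=(\rho Z^Tu;-Dq)$. On the open set $\mathcal O=\{\zeta\mid u\ne0\}$, the map $\Lambda_\zeta$ is onto because $\tau>0$. Its kernel is $\{D\mid D^Tu=0,\ Dq=0\}$. For fixed $\zeta\in\mathcal O$, let $\P_\zeta$ be the standard Gaussian law conditioned on $F(\zeta,D)=0$, and let $\E_\zeta$ be its expectation. Thus $\P_\zeta$ is the law of
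\begin{equation}\label{eq:Pz}
D_\zeta+\Pi_{u^\perp}Z_{m,n+1}\Pi_{q^\perp},
\end{equation}
where $D_\zeta$ is the solution of $F(\zeta,D)=0$ of least Frobenius norm.

\begin{theorem}\label{th:dec}
Let Assumption \ref{as:model} hold, and consider the event that there is a KKT pair with $u\ne0$. On this event, almost surely, the KKT pair is unique. Let $\bar\zeta$ be the corresponding zero of $F$. The conditional law of $D$ given $\bar\zeta$ has a density with respect to $\P_{\bar\zeta}$, and the $L^2(\P_{\bar\zeta})$ norm of this density is at most $(m+1)^{5/2}$. In particular, almost surely on this event and for all Borel sets $\mathcal E$,
\begin{equation}\label{eq:dec}
\P(D\in\mathcal E\mid\bar\zeta)\le(m+1)^{5/2}\,\P_{\bar\zeta}(\mathcal E)^{1/2}.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: the Jacobian.} By Rademacher's theorem, for almost every $\zeta$ the maps $\Prox_f$ and $\Prox_\ell$ have derivatives $V$ at $\zeta_1$ and $U$ at $\zeta_2$. Both maps are nonexpansive gradients of convex functions. So $V$ and $U$ are symmetric, with eigenvalues $V_j,U_i\in[0,1]$. At such $\zeta$,
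\[
F_\zeta(\zeta,D)=\begin{pmatrix}I-V&A^T(I-U)\\-AV&U\end{pmatrix}
=\begin{pmatrix}I-V&0\\0&U\end{pmatrix}+\begin{pmatrix}0&A^T\\-A&0\end{pmatrix}\begin{pmatrix}V&0\\0&I-U\end{pmatrix}.
\]
Let $\tilde A$ represent $A$ in orthonormal eigenbases of $V$ and $U$, and expand the determinant multilinearly in the columns. A principal minor of the skew matrix, taken on rows $\mathcal I$ and columns $\mathcal J$ of $\tilde A$, equals $(\det\tilde A_{\mathcal{IJ}})^2$ if $|\mathcal I|=|\mathcal J|$ and vanishes otherwise. Hence
\begin{equation}\label{eq:W}
W(\zeta,D):=\det F_\zeta(\zeta,D)=\sum_{|\mathcal I|=|\mathcal J|}(\det\tilde A_{\mathcal{IJ}})^2\prod_{j\in\mathcal J}V_j\prod_{j\notin\mathcal J}(1-V_j)\prod_{i\in\mathcal I}(1-U_i)\prod_{i\notin\mathcal I}U_i .
\end{equation}
The coefficients are nonnegative, and they and the eigenbases depend only on $\zeta$. By \eqref{eq:Pz}, under $\P_\zeta$ each $\tilde A_{\mathcal{IJ}}$ is a matrix as in Lemma \ref{le:det}, of order at most $m$. That lemma and Minkowski's inequality give
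\begin{equation}\label{eq:L2}
(\E_\zeta W^2)^{1/2}\le(m+1)^{5/2}\,\E_\zeta W .
\end{equation}
We set $W=0$ where one of the two derivatives does not exist.

\emph{Step 2: a Kac--Rice formula.} We claim that there is a positive function $\pi$ on $\mathcal O$ such that, for all Borel $\phi\ge0$,
\begin{equation}\label{eq:KR}
\E\sum_{\zeta\in\mathcal O:\ F(\zeta,D)=0}\phi(\zeta,D)=\int_{\mathcal O}\pi(\zeta)\,\E_\zeta\big[\phi(\zeta,D)W(\zeta,D)\big]\,d\zeta .
\end{equation}
As $F$ is not smooth, we prove this directly. For $\zeta\in\mathcal O$ define
\[
\Phi(\zeta,D)=(t,D^*),\qquad t=F(\zeta,D),\qquad D^*=D-\Lambda_\zeta^\dagger t,
\]
where $\Lambda_\zeta^\dagger=\Lambda_\zeta^T(\Lambda_\zeta\Lambda_\zeta^T)^{-1}$. This map is locally Lipschitz, and $F(\zeta,D^*)=0$. The preimages of $(t,D^*)$ are the points $(\zeta,D^*+\Lambda_\zeta^\dagger t)$, one for each zero $\zeta\in\mathcal O$ of $F(\cdot,D^*)$.

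Fix $\zeta$ at which $V$ and $U$ exist. Split matrices into their components $D_\parallel\in\ker\Lambda_\zeta$ and $D_\perp\in(\ker\Lambda_\zeta)^\perp$. Differentiating the identity $F(\zeta,D^*)=0$ and the definitions of $t$ and $D^*$, we obtain
\[
\dot D^*_\perp=-\Lambda_\zeta^\dagger F_\zeta(\zeta,D^*)\dot\zeta,\qquad
\dot t=\Lambda_\zeta\dot D_\perp+K_1\dot\zeta,\qquad
\dot D^*_\parallel=\dot D_\parallel+K_2\dot\zeta
\]
with some linear maps $K_1,K_2$. This system is block triangular, and the determinants contributed by $\Lambda_\zeta^\dagger$ and $\Lambda_\zeta$ cancel. So the Jacobian of $\Phi$ has absolute value $W(\zeta,D^*)$.

Let $\gamma$ be the density of $D$, and let $\psi$ be any probability density on $\R^{n+m}$. Apply the area formula for locally Lipschitz maps \cite{EG} to the function $\phi(\zeta,D^*)\gamma(D^*)\psi(t)$. It shows that the left side of \eqref{eq:KR} equals
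\[
\int_{\mathcal O}\int\phi(\zeta,D^*)W(\zeta,D^*)\gamma(D^*)\psi(t)\,dD\,d\zeta .
\]
For fixed $\zeta$ we have $D^*=D_\zeta+D_\parallel$, while $t$ depends only on $D_\perp$. The integral over $D_\perp$ is $\det(\Lambda_\zeta\Lambda_\zeta^T)^{-1/2}$. The integral over $D_\parallel$ is $\E_\zeta[\phi W]$ times a positive factor depending only on $\zeta$. This proves \eqref{eq:KR}.

\emph{Step 3: conclusion.} Take for $\phi$ the indicator of $\{W=0\}$. By \eqref{eq:KR}, almost surely $F(\cdot,D)$ has an invertible derivative at each of its zeros in $\mathcal O$. Such a zero is isolated. Since the set of zeros is convex, it is the only zero.

The sum in \eqref{eq:KR} thus has at most one term, and \eqref{eq:KR} describes the joint law of $(\bar\zeta,D)$ on the event under consideration. It shows that $\bar\zeta$ has density $\pi(\zeta)\E_\zeta W$, and that
\begin{equation}\label{eq:cond}
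\text{the law of $D$ given $\bar\zeta=\zeta$ is }\ \frac{W(\zeta,\cdot)}{\E_\zeta W}\,\P_\zeta .
\end{equation}
Now \eqref{eq:L2} bounds the density, and the Cauchy--Schwarz inequality gives \eqref{eq:dec}.
\end{proof}

\subsection{The eigenvalues of the generalized Hessians}\label{ss:eig}

We return to \eqref{eq:P} and take $f=p+\delta_{\mathcal C}$ and $\ell=h$. The KKT pairs are then the components $(\bar x,\bar u)$ of the solutions of \eqref{eq:KKT}. The point $\bar\zeta$ determines $\bar x$, $\bar y$, $\bar u$ and $A^T\bar u$. Hence it determines $T$, $\Gamma$, $C$ and the matrices $\hV_i$.

\begin{assumption}\label{as:dim}
We have $m\ge2$, and the set of minimizers of $p$ over $\mathcal C$ has dimension less than $m$.
\end{assumption}

The dimension condition holds whenever $0\in\mathcal C$, as in all three classes of test problems in \cite{WT}. Its only role is to exclude $\bar u=0$. Indeed, if $\bar u=0$, then $\bar x$ minimizes $p$ over $\mathcal C$ and $A\bar x=b$. This has probability zero, since $b$ has a density given $A$.

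For $\bar u\ne0$, define
\[
\eta:=\frac{\ip{\bar u}{S\bar u}}{\norm{\bar u}^2},\qquad
\nu:=\min\Big\{\ip{d+\alpha\bar u}{S(d+\alpha\bar u)}\ \Big|\ d\perp\bar u,\ \norm d=1,\ \alpha\in\R\Big\}.
\]
The Courant--Fischer theorem and Lemma \ref{le:schur} give
\begin{equation}\label{eq:nu}
\mu_2(S)\ge\nu,\qquad \eta\nu\le\norm S\,\mu_1(S),\qquad\mu_1(S)\le\eta .
\end{equation}
The Rayleigh quotient $\eta$ is determined by $\bar\zeta$ and has simple lower bounds. If $\bar y\ne0$, then $\bar u=\bar y/\norm{\bar y}$ and $\eta\ge\sigma$. If $c=0$ and $\bar x\neq0$, then $\bar x\in T$, $Q\bar x=0$ and $\ip{A^T\bar u}{\bar x}=-p(\bar x)$. Testing \eqref{eq:Gamma} with multiples of $\bar x$ then yields
\[
\eta\ge\frac{\sigma\,p(\bar x)^2}{\norm{\bar u}^2(\norm{\bar x}^2+\norm{B_I\bar x}^2)},\qquad\text{where }\norm{\bar u}\le1 .
\]
It remains to estimate $\nu$. This is done in our main result.

\begin{theorem}\label{th:main}
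Let Assumptions \ref{as:model} and \ref{as:dim} hold, and let $\sigma,t>0$. Almost surely, $(\bar x,\bar u)$ is unique, $S\succ0$, and \eqref{eq:ND} is equivalent to conditions {\rm(ii)} and {\rm(iii)} of Theorem \ref{th:det}. Moreover,
\begin{equation}\label{eq:final}
\mu_2(S)\ge\nu,\qquad\mu_1(H)\ge\frac{\mu_1(C)}{\norm{\hH}}\,\frac{\eta}{\norm S}\,\nu\quad\text{for all }H\in\hat\partial^2\varphi(\bar u,\bar v).
\end{equation}
Conditionally on $\bar\zeta$, the following statements hold almost surely.

\noindent{\rm(a)} With probability at least $1-(2\hm)^{1/2}(m+1)^{5/2}e^{-t^2/4}$,
\[
\Big|\mu_i(\hH)^{1/2}-\E_{\bar\zeta}\big[\mu_i(\hH)^{1/2}\big]\Big|\le\rho\sqrt\sigma\,t\qquad\text{for }i=1,\dots,\hm .
\]
Under $\E_{\bar\zeta}$ the matrices $\hV_1,\hV_2,\hV_3$ are fixed and the noise has the Gaussian law \eqref{eq:Pz}.

\noindent{\rm(b)} With probability at least $1-(m+1)^{5/2}e^{-t^2/4}$,
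\[
\nu\ge\frac{\sigma\norm{\bar y}}{\sigma+\norm{\bar y}}+\rho^2\max_{m<j\le k}\gamma_j\big(\sqrt{j-2}-\sqrt{m-1}-t\big)_+^2 ,
\]
where an empty maximum is zero.

\noindent{\rm(c)} If $\bar y=0$, then $k\ge m$ and
\[
\P\big(\nu\le\gamma_k\rho_*^2t^2\mid\bar\zeta\big)\le\P\big(\varsigma(Z_{m-1,k+1})\le t\big),\qquad
\rho_*:=\frac{\rho\tau}{(\tau^2+\rho^2\norm{\bar x-x^\circ}^2)^{1/2}} .
\]
\end{theorem}
\begin{proof}
Almost surely $\bar u\ne0$, so Theorem \ref{th:dec} applies and gives uniqueness. Given $A$, the response avoids the hyperplanes of Theorem \ref{th:det} almost surely. So $\bar y\ne0$ or $AT=\R^m$, which gives $S\succ0$ and the equivalence. The bounds \eqref{eq:final} follow from \eqref{eq:nu}, \eqref{eq:two} and Proposition \ref{pr:least}(a).

We now fix a value $\zeta$ of $\bar\zeta$ for which \eqref{eq:cond} holds. Let the columns of $U_0$ be an orthonormal basis of $\bar u^\perp$.

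(a) We have $\hH=KK^T$ with $K=\sqrt\sigma\,\big(\Diag(\hV_1,0,\hV_3)^{1/2},\ N\hV_2^{1/2}\big)$, and $\norm{\hV_2}\le1$. Hence $\mu_i(\hH)^{1/2}$ is a $\rho\sqrt\sigma$-Lipschitz function of the Gaussian matrix in \eqref{eq:Pz}. Under $\P_\zeta$ the asserted inequalities fail with probability at most $2\hm e^{-t^2/2}$. Now apply \eqref{eq:dec}.

(b) By \eqref{eq:Vhat}, $\sigma\hV_1\succeq r_0I$ with $r_0=\sigma\norm{\bar y}/(\sigma+\norm{\bar y})$. This settles the case in which the maximum is zero. Otherwise let $j$ attain the maximum; it depends only on $\zeta$. In the span of $j$ leading eigenvectors of $\Gamma$, choose $j-2$ orthonormal vectors that are orthogonal to $A^T\bar u$ and to $\bar x-x^\circ$. Let them be the columns of $U_1$, which also depends only on $\zeta$. Then $\Gamma\succeq\gamma_jU_1U_1^T$ and $U_1^TA^T\bar u=0$, so
\[
\nu\ge r_0+\gamma_j\,\varsigma(U_0^TAU_1)^2 .
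\]
The columns of $(U_1;0)$ are orthogonal to $q$. By \eqref{eq:Pz}, under $\P_\zeta$ the matrix $\rho^{-1}U_0^TAU_1$ is therefore a deterministic shift of $Z_{m-1,j-2}$. Lemma \ref{le:fkg} with $\kappa=0$ and \eqref{eq:DS} show that the asserted bound fails with $\P_\zeta$-probability at most $e^{-t^2/2}$. Apply \eqref{eq:dec} again.

(c) Here we use the exact law \eqref{eq:cond}. The inequality $k\ge m$ follows from $AT=\R^m$. Since $\bar y=0$ and $\Prox_h$ is differentiable at $\zeta_2$, we have $\norm{\zeta_2}<1$ and $U=0$.

Next we show that $\rge V\subset T$. The map $\Prox_f$ is constant on the convex set $\bar x+\partial f(\bar x)$, which contains $\zeta_1$. So $V$ annihilates all differences of elements of $\partial f(\bar x)$. This set is the sum of $\partial p(\bar x)$ and the normal cone of $\mathcal C$ at $\bar x$, so the differences span $L^\perp+\rge B_0^T=T^\perp$. As $V$ is symmetric, $\rge V\subset T$.

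By \eqref{eq:W}, $W$ is thus a nonnegative combination of terms $\det(AE)^2$, where each $E$ is a fixed $n\times m$ matrix with columns in $T$. Put $w=\Pi_TA^T\bar u$. It is determined by $\zeta$, and it is nonzero because $AT=\R^m$. Let the columns of $U_1$ now be an orthonormal basis of $T\cap w^\perp$. In the bases $(w/\norm w,U_1)$ of $T$ and $(\bar u/\norm{\bar u},U_0)$ of $\R^m$, the restriction of $A$ to $T$ is
\[
\begin{pmatrix}\norm w/\norm{\bar u}&0\\ a&Y\end{pmatrix},\qquad Y=U_0^TAU_1\in\R^{(m-1)\times(k-1)} .
\]
Adding multiples of the first row to the others does not change $\det(AE)$. So $W$ does not depend on $a$. It is a polynomial in $Y$, and $W(KY)=(\det K)^2W(Y)$.

Under $\P_\zeta$ the rows of $Y$ are independent Gaussian vectors with the common covariance
\[
\Sigma=\rho^2\Big(I-\frac{\rho^2}{\norm q^2}U_1^T(\bar x-x^\circ)(\bar x-x^\circ)^TU_1\Big),\qquad\rho_*^2I\preceq\Sigma\preceq\rho^2I .
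\]
Hence, under the law \eqref{eq:cond}, the matrix $Y\Sigma^{-1/2}$ satisfies the hypothesis of Lemma \ref{le:fkg} with $\kappa=2$. Since $\Gamma\succeq\gamma_kU_1U_1^T$ and $U_1^TA^T\bar u=0$, we have
\[
\nu\ge\gamma_k\,\varsigma(Y)^2\ge\gamma_k\rho_*^2\,\varsigma(Y\Sigma^{-1/2})^2 ,
\]
and that lemma proves (c).
\end{proof}

\begin{remark}
The constant in (b) cannot be increased. Take $A_0=0$, $n>m$, one group, $\lambda_2=0$ and no constraints. As $\lambda_1\to0$, the residual vanishes, $k=n$, $\Gamma\to\sigma I$ and $S\to\sigma AA^T$. If $m\to\infty$ and $n/m$ tends to a finite limit larger than one, the Marchenko--Pastur law gives $\mu_2(AA^T)\le(1+o(1))\rho^2(\sqrt n-\sqrt m)^2$.

Nor can (b) follow from a bound that is uniform over supports. Fix $m$ and $k$, and select the $k$ columns of $Z$ whose first two entries have the least norm. As $n\to\infty$, two singular values of this submatrix tend to zero. The bound in (b) does not involve $n$.
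\end{remark}

\begin{remark}
Consider a pure $l_1$ penalty at zero residual. Then $p$ is affine along $T$ near $\bar x$, so uniqueness forces $k=m$, and (c) is the relevant statement. For $m\ge3$, the tail bound of Chen and Dongarra \cite{CD} gives
\[
\P\big(\varsigma(Z_{m-1,m+1})\le t\big)\le\big(t\sqrt{m+1}\big)^3/6 .
\]
Suppose in addition that $A_0=0$, $b_0=0$ and $m_I=0$. Then $\Gamma=\sigma\Pi_T$ and $\nu=\sigma\varsigma(Y)^2$, and $Y$ is centered under $\P_\zeta$. By the equality case of Lemma \ref{le:fkg}, $(\nu/\sigma)^{1/2}$ lies between $\rho_*$ and $\rho$ times a variable distributed exactly as $\varsigma(Z_{m-1,m+1})$. So (c) is sharp up to the factor $\rho/\rho_*$.
\end{remark}

If the constraints are perturbed too, the same argument quantifies the nondegeneracy condition itself. Let $N_*$ be the submatrix of $N$ whose columns are the coordinates of $L$ and whose rows are those of $B_0$, together with those of $A$ when $\bar y=0$. Let its size be $r\times l$. Condition (i) of Theorem \ref{th:det} says that $N_*$ has rank $r$.

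\begin{corollary}
Let $N=N_0+\rho Z$ and $(b;c)=\beta_0+\tau\varepsilon$, where $\rho,\tau>0$ and $(Z,\varepsilon)$ is standard Gaussian. Almost surely on the event that \eqref{eq:P} is feasible, the solution of \eqref{eq:KKT} is unique and satisfies {\rm(i)--(iii)}. Conditionally on this solution, if $r\ge2$, then with probability at least $1-(\hm+1)^{5/2}e^{-t^2/4}$,
\[
\mu_2(N_*N_*^T)^{1/2}\ge\rho\big(\sqrt{l-1}-\sqrt{r-1}-t\big).
\]
\end{corollary}
\begin{proof}
The part of $(b;c)$ belonging to the rows of $N_*$ lies in $\rge N_*$. There are finitely many submatrices of $N$, and $(b;c)$ has a density given $N$. So $N_*$ has rank $r$ almost surely, and in particular $l\ge r$.

Apply Theorem \ref{th:dec} to the matrix $N$, with $x^\circ=0$, $f=p$ and $\ell(y,y_E,y_I)=\norm y+\delta_{\{0\}}(y_E)+\delta_{\R_+^{m_I}}(y_I)$. If $(\bar u,\bar v)=0$, then $\bar x=0$ and $\bar y=0$, so $b=0$, which has probability zero. This gives uniqueness.

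The rows and columns of $N_*$ are determined by $\bar\zeta$. Among these row coordinates, choose a subspace of dimension $r-1$ orthogonal to $(\bar u;\bar v)$. In $L$, choose a subspace of dimension $l-1$ orthogonal to $\bar x$. Under $\P_{\bar\zeta}$, the compression $Y$ of $N_*$ to these subspaces is a shift of $\rho Z_{r-1,l-1}$, and $\mu_2(N_*N_*^T)\ge\varsigma(Y)^2$. Lemma \ref{le:fkg}, \eqref{eq:DS} and \eqref{eq:dec} give the bound conditionally on $\bar\zeta$. The solution is a function of $\bar\zeta$, so the bound also holds conditionally on the solution.
\end{proof}

\section{Conclusion}\label{sec:con}

We have shown that the equivalence between constraint nondegeneracy and positive definiteness of the generalized Hessians of the cssLasso problem does not need a nonzero residual, except for responses in finitely many hyperplanes. For Gaussian perturbations of an arbitrary design, we have located all eigenvalues of the least generalized Hessian. Its design part obeys the sharp bounds of a fixed Gaussian submatrix, up to one eigenvalue that is controlled by the Rayleigh quotient at the multiplier. By Proposition \ref{pr:least}, lower bounds for $\hH$ pass to the Newton matrices near the solution.

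The estimates depend on the solution through $\Gamma$, $C$ and $\eta$, and the probabilistic ones use the Gaussian law in an essential way. We do not know whether they extend to other distributions of the design.

\end{document}
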